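# A Short Proof of the Approximation Theorem for Autonomous Sparse Mean-CVaR Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The autonomous sparse mean-CVaR model of Lin, Zhang, Lai and Li replaces an $\ell_0$ constraint by a quadratic penalty on the smallest portfolio weights. Their main theorem bounds the resulting objective error by $\sqrt{2\tilde L^3\gamma}$, where $\gamma$ is the approximation parameter. We give a short, self-contained proof. An exchange between two assets shows that the error is at most linear in the small weights, while optimality shows that it is at least quadratic in them. Completing a square eliminates the weights. No preliminary bound on these weights, norm estimate or case distinction is needed. The same exchange also gives an error bound that is linear in $\gamma$, with a sharp constant.

## 1. Introduction

Conditional value-at-risk (CVaR) measures the average loss of a portfolio over its worst outcomes. Its sample version can be minimized by linear programming (Rockafellar & Uryasev, 2000). In practice, a manager often wishes to hold at most $m$ of the $N$ available assets, and this $\ell_0$ constraint makes the problem combinatorial.

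Lin et al. (2024) address this difficulty with the autonomous sparse mean-CVaR (ASMCVaR) model. It drops the constraint and penalizes the squares of the $N-m$ smallest weights, which form the tail of the portfolio. Their main result, Theorem 3.3, shows that the objective error tends to zero with the approximation parameter $\gamma$. They first prove a technical lemma saying that each tail weight is $O(\sqrt\gamma)$, and then transfer this estimate to the objective. We know of no other proof of that theorem in the literature.

We show that the tail need not be estimated at all. This note makes three contributions.

1. We prove the approximation theorem for every $\gamma>0$, with an explicit constant that depends only on the data (Theorem 3.2). The entire proof is in Supplementary A.1 and A.2 and uses no outside result.
2. We obtain a sharp linear error bound (Propositions 3.3 and 4.1). The extremal example also shows that the explicit constant in the original proof needs a correction.
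3. We reduce the equivalence of ASMCVaR and its two-variable form to one identity (Theorem 3.4).

Item 1 does not depend on items 2 and 3.

## 2. Preliminaries and Related Works

We first recall the two models and then review the earlier arguments. Statement numbers from Lin et al. (2024) refer to the arXiv version.

### 2.1. $\ell_0$-constrained Mean-CVaR Model

Let $R=(r_{t,j})\in\mathbb R^{T\times N}$ be a return matrix and $\mu\in\mathbb R^N$ a vector of mean returns. Fix $c\in(0,1)$, $\lambda\ge0$, $\rho\in\mathbb R$ and an integer $1\le m\le N$. Put $k:=N-m$ and $\Delta:=\{w\in\mathbb R^N:w\ge0,\ \mathbf 1_N^\top w=1\}$. For $v=(w,\tau,z)\in\mathbb R^N\times\mathbb R\times\mathbb R^T$, define

$$
f(v):=\tau+\frac{\mathbf 1_T^\top z}{(1-c)T}+\lambda(\mu^\top w-\rho)^2,
$$

$$
C:=\{v:\ w\in\Delta,\ \ z\ge0,\ \ Rw+\tau\mathbf 1_T+z\ge0\}.
$$

The set $C$ is the polyhedron written as $Qv\ge q$ by Lin et al. (2024). Their $\ell_0$-constrained model is

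$$
\min\{f(v):\ v\in C,\ \|w\|_0\le m\},\tag{1}
$$

where $\|w\|_0$ counts the nonzero entries of $w$.

### 2.2. Autonomous Sparse Mean-CVaR Model

A *tail* of $w$ is a set of $k$ indices carrying the $k$ smallest values of $|w_j|$, with ties broken arbitrarily. The tailed approximation of the $\ell_0$ constraint is

$$
\tilde\iota_{m,\gamma}(w):=\frac1{2\gamma}\min_{|K|=k}\ \sum_{j\in K}w_j^2,\qquad\gamma>0.\tag{2}
$$

The minimum is attained exactly at the tails of $w$, and it is zero when $\|w\|_0\le m$. Thus (2) covers both cases of Definition 3.1 of Lin et al. (2024). The ASMCVaR model is

$$
\min\{\Psi(v):=f(v)+\tilde\iota_{m,\gamma}(w):\ v\in C\}.\tag{3}
$$

### 2.3. Existing Approximation Results

Lin et al. (2024) distinguish whether or not a solution of (3) is already sparse. If it is not, they move its whole tail to the largest holding and raise $\tau$. They estimate the Euclidean norms of the two portfolios and of their difference, and apply the Cauchy–Schwarz inequality to bound the change in $f$. This bound is used once to control the tail (their Lemma 3.2) and again to control the error. **The idea of moving weight to a retained asset and compensating in $\tau$ is theirs.** We keep it in a two-asset form, where it costs one scalar derivative. The tail lemma, the norm estimates and the cases are all removed.

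The other ingredients also have precedents. Tono et al. (2017) study the penalty (2) over convex sets and prove, without a rate, that accumulation points of penalized solutions are optimal. The left inequality in (6) below is the first step of their proof and of the classical analysis of quadratic penalties (Nocedal & Wright, 2006, Theorem 17.1). The right inequality is an exact penalty inequality in the spirit of Clarke (1983). Exact penalties for cardinality and rank constraints are developed by Gotoh et al. (2018) and Bi & Pan (2016).

Yagishita & Gotoh (2022) analyze the trimmed $\ell_1$ penalty by testing optimality in a direction that shrinks the tail, as we do in Proposition 3.3. Zhang et al. (2018) use a quadratic two-variable relaxation for sparse CVaR portfolios and state that the two variables differ by $O(\gamma)$, in our notation. A linear rate is therefore to be expected.

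## 3. Approximation Accuracy of the Autonomous Sparse Mean-CVaR Model

This section states the approximation theorem, followed by two complements.

### 3.1. Approximation Theorem

Let $e_j$ denote the $j$th unit vector of $\mathbb R^N$, and set

$$
\zeta:=\max_{t,i,j}|r_{t,i}-r_{t,j}|,\qquad
L:=\zeta+2\lambda\,\max_{i,j}|\mu_i-\mu_j|\cdot\max_j|\mu_j-\rho|.\tag{4}
$$

Our only tool says that exchanging an amount $s$ of one asset for another costs at most $Ls$. It is verified in Supplementary A.1.

**Lemma 3.1.** *Let $v=(w,\tau,z)\in C$, $i\ne j$ and $0\le s\le w_j$. Then the point*

$$
v(s):=\big(w+s(e_i-e_j),\ \tau+s\zeta,\ z\big)
$$

*belongs to $C$, and $f(v(s))\le f(v)+Ls$.*

The next statement is Theorem 3.3 of Lin et al. (2024), with a constant independent of $\gamma$ and of the solutions.

**Theorem 3.2.** *Fix any positive $\tilde L\ge k^{1/3}L$. For every $\gamma>0$, every solution $v^*$ of (3) and every solution $v^{**}$ of (1),*

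$$
0\le f(v^{**})-f(v^*)\le\sqrt{2\tilde L^3\gamma}.\tag{5}
$$

From now on, $g:=f(v^{**})-f(v^*)$ denotes the error, $w^*$ the portfolio in $v^*$, and $K$ a tail of $w^*$. The proof, in Supplementary A.2, rests on the two-sided bound

$$
\frac1{2\gamma}\sum_{j\in K}(w_j^*)^2\ \le\ g\ \le\ L\sum_{j\in K}w_j^*.\tag{6}
$$

Twice the right side minus the left side is at most $2kL^2\gamma$, whatever the weights are.

### 3.2. Sharp Error Bound

One more use of Lemma 3.1 halves this linear bound; see Supplementary A.3.

**Proposition 3.3.** *For every $j\in K$ we have $w_j^*\le L\gamma$. Consequently, $g\le kL^2\gamma$.*

In particular, $w_j^*\le\min\{1,L\gamma\}\le\sqrt{2\tilde L\gamma}$ for $j\in K$. This recovers Lemma 3.2 of Lin et al. (2024) with the same $\tilde L$ as in (5).

### 3.3. Two-Variable Model

For computation, Lin et al. (2024) pass to the model

$$
\min\Big\{G(v,y):=f(v)+\frac1{2\gamma}\|w-y\|_2^2:\ v\in C,\ \|y\|_0\le m\Big\}.\tag{7}
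$$

Let $\mathcal S_m(w)$ be the set of vectors obtained by setting the entries in a tail of $w$ to zero. The following is their Theorem 3.6. Supplementary A.4 proves it without their Lemmas 3.4 and 3.5.

**Theorem 3.4.** *We have $\Psi(v)=G(v,y)$ whenever $y\in\mathcal S_m(w)$. A pair $(v^*,y^*)$ solves (7) exactly when $v^*$ solves (3) and $y^*\in\mathcal S_m(w^*)$.*

## 4. Extremal Example

Both bounds of Proposition 3.3 are attained at every nontrivial sparsity level. The instance is constructed in Supplementary A.5.

**Proposition 4.1.** *Let $1\le m<N$, $\lambda\ge0$ and $\rho\in\mathbb R$. There exist $T$, $c$ and a return matrix with sample mean $\mu=0$ and $L=1$ such that the following holds. If $0<\gamma\le\frac1{2k(m+1)}$, then every solution of (3) has all its tail weights equal to $\gamma$, and $g=k\gamma$.*

We use this instance to compare constants. Let $j_1$ index a largest entry of $w^*$ and put $\zeta_1:=\max_{t,j}|r_{t,j}-r_{t,j_1}|$. For $\rho\ge0$, the proof of Lin et al. (2024) takes $\tilde L$ to be

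$$
\zeta_1+2\lambda\sqrt{k^2+k}\,\big(\|\mu\|_2^2+\rho\|\mu\|_2\big).\tag{8}
$$

In our instance, (8) equals $1$. With $N=10$, $m=1$ and $\gamma=1/36$, we get $g=1/4>\sqrt{2\gamma}$, so (5) fails for this value of $\tilde L$. The cause is that their proof raises $\tau$ by $\zeta_1$ times the largest tail weight, although $k$ weights are moved. Replacing $\zeta_1$ by $k\zeta_1$ in (8) repairs it. Their theorem asserts only that some constant exists, so its statement is unaffected.

Our proof loses nothing against the repaired constant. It buys only one asset, which may be taken to be $j_1$, so it remains valid with $\zeta_1$ in place of $\zeta$. Then

$$
L\le\zeta_1+2\sqrt2\,\lambda\big(\|\mu\|_2^2+\rho\|\mu\|_2\big).
$$

Since $k^{1/3}\le k$ and $\sqrt2\,k^{1/3}\le\sqrt{k^2+k}$, the value $k^{1/3}L$ is at most the repaired constant.

## 5. Conclusion

The approximation theorem for ASMCVaR follows from a two-asset exchange and the completion of a square. The same exchange shows that the error is at most $(N-m)L^2\gamma$, and this bound is attained. Like the original theorem, these results concern global solutions of the two models.

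## References

Bi, S. and Pan, S. Error bounds for rank constrained optimization problems and applications. arXiv:1603.07070, 2016.

Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Gotoh, J., Takeda, A., and Tono, K. DC formulations and algorithms for sparse optimization problems. *Mathematical Programming*, 169:141–176, 2018.

Lin, Y., Zhang, Y., Lai, Z.-R., and Li, C. Autonomous sparse mean-CVaR portfolio optimization. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235:30440–30456, 2024. arXiv:2405.08047.

Nocedal, J. and Wright, S. J. *Numerical Optimization*. Springer, 2nd edition, 2006.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Tono, K., Takeda, A., and Gotoh, J. Efficient DC algorithm for constrained sparse optimization. arXiv:1701.08498, 2017.

Yagishita, S. and Gotoh, J. Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315, 2022.

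Zhang, J., Leung, T., and Aravkin, A. A relaxed optimization approach for cardinality-constrained portfolio optimization. arXiv:1810.10563, 2018.

## A. Supplementary Materials

### A.1. Proof of Lemma 3.1

For $0\le s\le w_j$, the portfolio $w(s):=w+s(e_i-e_j)$ lies in $\Delta$. Each entry of $Rw$ falls by at most $s\zeta$ while $\tau$ rises by $s\zeta$, so $v(s)\in C$. On the same interval,

$$
\frac{d}{ds}f(v(s))=\zeta+2\lambda(\mu_i-\mu_j)\big(\mu^\top w(s)-\rho\big)\le L,
$$

because $\mu^\top w(s)-\rho$ is a convex combination of $\mu_1-\rho,\dots,\mu_N-\rho$. Hence $f(v(s))\le f(v)+Ls$. ∎

### A.2. Proof of Theorem 3.2

The left inequality in (6) is $\Psi(v^*)\le\Psi(v^{**})=f(v^{**})$.

For the right inequality, fix $i\notin K$. Starting from $v^*$, apply Lemma 3.1 with $s=w_j^*$ for each $j\in K$ in turn. The resulting portfolio vanishes on $K$, so the resulting point is feasible for (1). Therefore $f(v^{**})\le f(v^*)+L\sum_{j\in K}w_j^*$.

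Since $w^*\in\Delta$, (6) gives $0\le g\le L$. It also gives

$$
g=2g-g\le\sum_{j\in K}\Big(2Lw_j^*-\frac{(w_j^*)^2}{2\gamma}\Big)
=\sum_{j\in K}\Big(2L^2\gamma-\frac{(w_j^*-2L\gamma)^2}{2\gamma}\Big)\le2kL^2\gamma.
$$

Multiplying the two upper bounds yields $g^2\le2kL^3\gamma\le2\tilde L^3\gamma$. ∎

### A.3. Proof of Proposition 3.3

Suppose that $s:=w_j^*-L\gamma>0$ for some $j\in K$. Apply Lemma 3.1 to $v^*$ with this $s$ and some $i\notin K$. By (2), the new penalty is at most the value obtained from the same index set $K$. Hence

$$
\Psi(v^*(s))-\Psi(v^*)\le Ls+\frac{(L\gamma)^2-(L\gamma+s)^2}{2\gamma}=-\frac{s^2}{2\gamma}<0,
$$

contrary to the optimality of $v^*$. The bound on $g$ now follows from the right inequality in (6). ∎

### A.4. Proof of Theorem 3.4

Let $\|y\|_0\le m$, and let $I$ be any set of $k$ indices on which $y$ vanishes. By (2),

$$
\|w-y\|_2^2=\sum_{j\in I}w_j^2+\sum_{j\notin I}(w_j-y_j)^2\ \ge\ 2\gamma\,\tilde\iota_{m,\gamma}(w).
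$$

Equality holds exactly when $I$ is a tail of $w$ and $y$ agrees with $w$ outside $I$. Thus $\min_{\|y\|_0\le m}G(v,y)=\Psi(v)$, and the set of minimizers is $\mathcal S_m(w)$. Both claims follow by minimizing first over $y$ and then over $v\in C$. ∎

### A.5. Proof of Proposition 4.1

Take $T=m+1$, $c=\frac m{m+1}$, $a=\frac1{2(m+1)}$ and $b=\frac1{2m}$. Let $R$ have the rows $r_t^\top$, where

$$
r_t=e_t-(a+b)\mathbf 1_N\quad(t\le m),\qquad r_{m+1}=\sum_{j>m}e_j-a\mathbf 1_N.
$$

The rows sum to zero, so the sample mean is $\mu=0$. Each row takes exactly two values, which differ by $1$, so $L=\zeta=\zeta_1=1$.

Since $(1-c)T=1$, every $v\in C$ satisfies

$$
f(v)-\lambda\rho^2=\tau+\mathbf 1_T^\top z\ge\max_t(-r_t^\top w).
$$

Equality holds when $z=0$ and $\tau$ equals this maximum. Hence, for fixed $w\in\Delta$, the minimum of $f$ over feasible $(\tau,z)$ is $\lambda\rho^2+a+F(w)$, where

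$$
F(w):=\max\Big\{-\sum_{j>m}w_j,\ \ b-w_1,\ \dots,\ b-w_m\Big\}.
$$

We may therefore compute $g$ with $F$ in place of $f$.

*Model (1).* If $\|w\|_0\le m$, then either $\sum_{j>m}w_j=0$ or $w_t=0$ for some $t\le m$. In both cases $F(w)\ge0$. Equal weights on the first $m$ assets give $F=0$, which is thus the optimal value.

*Model (3).* Put weight $\gamma$ on each $j>m$ and weight $(1-k\gamma)/m$ on each $t\le m$. The hypothesis $k\gamma\le a$ is equivalent to $b-(1-k\gamma)/m\le-k\gamma$. So this portfolio has $F=-k\gamma$ and $F+\tilde\iota_{m,\gamma}\le-k\gamma/2$.

Now let $w\in\Delta$ be arbitrary, with a tail $I$. If $I$ contains some $t\le m$, then

$$
F(w)+\tilde\iota_{m,\gamma}(w)\ge b-w_t+\frac{w_t^2}{2\gamma}\ge b-\frac\gamma2>-\frac{k\gamma}2.
$$

Otherwise $I=\{m+1,\dots,N\}$, and

$$
F(w)+\tilde\iota_{m,\gamma}(w)\ge\sum_{j>m}\Big(\frac{w_j^2}{2\gamma}-w_j\Big)=-\frac{k\gamma}2+\sum_{j>m}\frac{(w_j-\gamma)^2}{2\gamma}.
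$$

The optimal value is therefore $-k\gamma/2$, and every minimizer has all its tail weights equal to $\gamma$. Its penalty is $k\gamma/2$, so its value of $F$ is $-k\gamma$. Thus $g=k\gamma$. ∎
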